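# A SIMPLER PROOF OF SIMULTANEOUS CONFIDENCE BANDS FOR MEAN AND VARIANCE FUNCTIONS UNDER DETERMINISTIC DESIGN

Claude

*Autonomous unpublished manuscript*

Abstract: Short, self-contained proofs are given for the theorems of Cai, Liu, Wang and Yang (2019) on simultaneous confidence bands (SCBs) in heteroscedastic regression with equally spaced design and i.i.d. errors. The SCBs for the mean and variance functions are obtained under a subset of the original smoothness, bandwidth, knot and Gaussian coupling assumptions, and the underlying extreme value theorem is proved rather than quoted. Oracle efficiency of the spline-kernel variance estimator follows from summation by parts, with a finite fourth moment in place of the coupling assumptions. It holds on the interval covered by the band for every admissible kernel. On all of $[0,1]$ it needs a boundary condition on the kernel, which nonnegative kernels satisfy and which is shown to be indispensable.

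Key words and phrases: B-spline, Gumbel limit, heteroscedasticity, kernel, oracle efficiency, summation by parts.

## 1. Introduction

A simultaneous confidence band (SCB) covers an entire unknown curve with prescribed probability, and so permits tests of its global shape. Bickel and Rosenblatt (1973) derived SCBs for a density from the Gumbel limit for the maximum of a stationary Gaussian process. Johnston (1982) and Härdle (1989) carried the method to random design regression, and Eubank and Speckman (1993) to homoscedastic regression with fixed design. For variance functions, Song and Yang (2009) and Cai and Yang (2015) smoothed the squared residuals of a spline fit, and Cai and Wang (2023) adapted this approach to missing covariates.

This paper concerns the model
$$Y_i=m(i/n)+\sigma(i/n)\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
with i.i.d. errors of mean 0 and variance 1. Cai, Liu, Wang and Yang (2019), hereafter CLWY, established an SCB for $m$, oracle efficiency of a spline-kernel estimator of $\sigma^2$, and an SCB for $\sigma^2$. For the mean, they pass through three Gaussian processes, control the Gaussian remainders by discretization, and quote the Bickel–Rosenblatt limit. For the variance, they split the error into three parts and combine a further Gaussian coupling with quoted spline approximation bounds.

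We reprove these results under fewer assumptions, apart from a necessary correction at the boundary described in Remark 1. There are three simplifications.

1. One integration by parts takes the kernel estimator directly to the stationary Gaussian process. No intermediate process is needed.
2. The tail of the Gaussian maximum is bounded below by a sum over disjoint events, indexed by the location of the largest value on a grid. Chebyshev's inequality then suffices, with no double sum or normal comparison lemma.
3. The error of the spline fit is treated as a single Lipschitz function. Summation by parts holds path by path, so the dependence of this function on the errors is irrelevant. Oracle efficiency then needs no Gaussian coupling, and a Taylor polynomial replaces spline approximation theory.

Beyond elementary probability, we use only basic properties of Brownian motion and of B-splines.

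The individual devices have precedents. Combining a coupling with integration by parts goes back to Bickel and Rosenblatt (1973). The Gumbel limit is classical; see Leadbetter, Lindgren and Rootzén (1983, Chapter 8), and Dębicki, Hashorva and Rolski (2026) for a current account of the double-sum method. Our upper tail bound is that of Rice (1945), in a discrete form akin to Efron (1997). The grid and the conditioning in the lower bound come from Pickands (1969). Counting each excursion once is in the spirit of Albin (1990) and Dieker and Yakir (2014), and the blocking is as in Watson (1954). The exponential inequality in Lemma A.2 is a case of Lemma B.1 of Bercu and Touati (2008). The decay of inverses of band matrices is as in Demko, Moss and Smith (1984); for sup-norm bounds in spline regression, see Zhou, Shen and Wolfe (1998) and Huang (2003). What we need from these sources is proved below.

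Section 2 states the theorems, and Section 3 reduces them to four propositions. All proofs are in the Appendix.

## 2. Main Results

### 2.1 SCB for the mean function

For a kernel $K$ and bandwidth $h=h_n$, put $K_h(t)=h^{-1}K(t/h)$ and
$$\hat m(x)=\frac{n^{-1}\sum_{i=1}^nK_h(i/n-x)Y_i}{\hat f(x)},\qquad \hat f(x)=n^{-1}\sum_{i=1}^nK_h(i/n-x).$$
The class $C^{k,\theta}[0,1]$ consists of the functions whose $k$-th derivative is Hölder continuous with exponent $\theta$. We write $c_n\ll d_n$ for $c_n/d_n\to0$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms.

(M1) *$m\in C^{p-1,\theta}[0,1]$ for an integer $p\ge2$ and some $\theta\in(0,1]$.*

(M2) *$\sigma$ is positive on $[0,1]$ and $\sigma^2\in C^1[0,1]$.*

(M3) *For some $\beta>0$ there are i.i.d. $N(0,1)$ variables $Z_{1n},\dots,Z_{nn}$ with*
$$P\Big\{\max_{l\le n}\Big|\sum_{i=1}^l(\varepsilon_i-Z_{in})\Big|>n^\beta\Big\}\to0 .$$

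(M4) *$K\in C^1(\mathbb R)$ vanishes outside $[-1,1]$ and has order $p$: $\int K=1$ and $\int w^kK(w)\,dw=0$ for $1\le k<p$.*

(M5) *$n^{2\beta-1}\log n\ll h\ll(n\log n)^{-1/(2\theta+2p-1)}$.*

Each assumption is implied by its namesake in CLWY. Let $\mathcal I_n=[h,1-h]$, $C_K=\|K'\|_2^2/\|K\|_2^2$, and
$$a_h=(2\log h^{-1})^{1/2},\qquad b_h=a_h+\frac{\log\{C_K/(4\pi^2)\}}{2a_h},\qquad v(x)=\frac{\sigma(x)\|K\|_2}{(nh)^{1/2}}.$$
For $\alpha\in(0,1)$, let $q_\alpha=-\log\{-\frac12\log(1-\alpha)\}$.

**Theorem 1.** *If (M1)–(M5) hold, then for every $z\in\mathbb R$,*
$$P\Big[a_h\Big\{\sup_{x\in\mathcal I_n}\frac{|\hat m(x)-m(x)|}{v(x)}-b_h\Big\}\le z\Big]\to\exp(-2e^{-z}).\tag{2.1}$$
*In particular, $\hat m(x)\pm v(x)(b_h+q_\alpha/a_h)$ covers $m(x)$ for all $x\in\mathcal I_n$ with probability tending to $1-\alpha$.*

### 2.2 SCB for the variance function

Let $\mathcal H_N$ be the space of functions on $[0,1]$ that have $p-2$ continuous derivatives and are polynomials of degree less than $p$ between consecutive knots $j/(N+1)$, $0\le j\le N+1$. Let $\hat m_p$ minimize $\sum_i\{Y_i-g(i/n)\}^2$ over $g\in\mathcal H_N$. Put $e_i=\sigma(i/n)\varepsilon_i$ and $\hat e_i=Y_i-\hat m_p(i/n)$.

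For a kernel $\tilde K$ and bandwidth $\tilde h$, let $\tilde f(x)=n^{-1}\sum_i\tilde K_{\tilde h}(i/n-x)$. The infeasible estimator and the spline-kernel estimator of $\sigma^2$ are
$$\tilde\sigma^2_{\rm K}(x)=\frac{n^{-1}\sum_i\tilde K_{\tilde h}(i/n-x)e_i^2}{\tilde f(x)},\qquad \hat\sigma^2_{\rm SK}(x)=\frac{n^{-1}\sum_i\tilde K_{\tilde h}(i/n-x)\hat e_i^2}{\tilde f(x)}.$$
Write $\Delta_n(x)$ for the second numerator minus the first, and $\tilde{\mathcal I}_n=[\tilde h,1-\tilde h]$.

(E1) *$m\in C^p[0,1]$, where $p\ge2$ is the order of the spline.*

(E2) *$\sigma$ is positive, $\sigma^2\in C^{p_0-1,\theta_0}[0,1]$ for an integer $p_0\ge2$ and some $\theta_0\in(0,1]$, and $1<\mu_4=\mathrm E\varepsilon_1^4<\infty$.*

(E3) *The variables $\eta_i=(\varepsilon_i^2-1)(\mu_4-1)^{-1/2}$ satisfy (M3) with an exponent $\beta'>0$ such that $n^{2\beta'-1}\log n\ll\tilde h$.*

(E4) *$\tilde K$ satisfies (M4) with order $p_0$.*

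(E5) *$n^{-1/2}\ll\tilde h\ll(n\log n)^{-1/(2\theta_0+2p_0-1)}$.*

(E6) *$\max\{n^{1/(4p)},(\tilde h^{-1}\log n)^{1/(2p-2)}\}\ll N\ll(n\tilde h/\log n)^{1/3}$.*

All of these follow from Assumptions (E1)–(E7) of CLWY. Their (E6), a Gaussian coupling for the $\varepsilon_i$, has been dropped. Our (E6) retains three of the six bounds on $N$ in their (E7).

**Theorem 2.** *If (E1), (E2) and (E4)–(E6) hold, then $\sup_{x\in[0,1]}|\Delta_n(x)|=o_p(n^{-1/2})$ and*
$$\sup_{x\in\tilde{\mathcal I}_n}|\hat\sigma^2_{\rm SK}(x)-\tilde\sigma^2_{\rm K}(x)|=o_p(n^{-1/2}).\tag{2.2}$$
*The supremum in (2.2) may be taken over $[0,1]$ provided that*
$$\int_{-s}^1\tilde K>0\quad\text{and}\quad\int_{-1}^s\tilde K>0\qquad\text{for all }s\in[0,1].\tag{2.3}$$

**Remark 1.** CLWY state (2.2) over $[0,1]$ without (2.3). Their argument bounds $\Delta_n$ and tacitly takes $\tilde f$ to be bounded away from zero, which is what (2.3) ensures. A nonnegative kernel satisfying (E4) has mean zero, hence mass on both sides of the origin, so it satisfies (2.3). A signed kernel need not; one supported in $[-1,0]$ gives $\tilde f(0)=0$. We show at the end of the Appendix that the statement over $[0,1]$ is false for every kernel that violates (2.3). Thus Theorem 2 covers every kernel for which the original statement is true. Theorems 1 and 3 do not involve (2.3).

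Define $a_{\tilde h}$ and $b_{\tilde h}$ as before, using $\tilde h$ and $\tilde K$. Let $\sigma_0=(\mu_4-1)^{1/2}\sigma^2$ and $v_0(x)=(n\tilde h)^{-1/2}\sigma_0(x)\|\tilde K\|_2$.

**Theorem 3.** *If (E1)–(E6) hold, then $\hat\sigma^2_{\rm SK}(x)\pm v_0(x)(b_{\tilde h}+q_\alpha/a_{\tilde h})$ covers $\sigma^2(x)$ for all $x\in\tilde{\mathcal I}_n$ with probability tending to $1-\alpha$.*

## 3. Error Decomposition

### 3.1 Case of the mean function

We have $\hat m-m=(A_n+U_n)/\hat f$, where
$$A_n(x)=n^{-1}\sum_iK_h(i/n-x)\{m(i/n)-m(x)\},\qquad U_n(x)=n^{-1}\sum_iK_h(i/n-x)e_i .$$

**Proposition 1.** *Under (M4), uniformly in $x\in[0,1]$,*
$$\hat f(x)=\int_{-x/h}^{(1-x)/h}K+O\{(nh)^{-1}\},$$
*and the integral equals 1 on $\mathcal I_n$. If (M1) also holds, then $\sup_{\mathcal I_n}|A_n|=O(h^{\theta+p-1}+n^{-1})$.*

Let $\kappa=K/\|K\|_2$ and $\lambda=\|\kappa'\|_2=C_K^{1/2}>0$. For a two-sided Brownian motion $W$, define
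$$\zeta(s)=-\int_{-1}^1\kappa'(w)W(s+w)\,dw=\int\kappa(t-s)\,dW(t).\tag{3.1}$$
The first form shows that $\zeta$ has continuous paths. The second shows that it is a centered stationary Gaussian process of variance 1, and that its restrictions to intervals at mutual distance at least 2 are independent.

**Proposition 2.** *Under (M2)–(M4), on an enlarged probability space there are processes $\zeta_n$, each distributed as $\zeta$, such that*
$$\sup_{x\in\mathcal I_n}\big|U_n(x)/v(x)-\zeta_n(x/h)\big|=O_p\{h^{1/2}+n^\beta(nh)^{-1/2}\}.$$

**Proposition 3.** *Under (M4), if $T,u\to\infty$ with $T\lambda\pi^{-1}e^{-u^2/2}\to\tau\in(0,\infty)$, then*
$$P\Big\{\max_{[0,T]}|\zeta|\le u\Big\}\to e^{-\tau}.$$

### 3.2 Case of the variance function

Let $D=\hat m_p-m$. Since $\hat e_i=e_i-D(i/n)$,
$$\Delta_n(x)=n^{-1}\sum_i\tilde K_{\tilde h}(i/n-x)D^2(i/n)-2n^{-1}\sum_i\tilde K_{\tilde h}(i/n-x)\sigma(i/n)D(i/n)\varepsilon_i.\tag{3.2}$$
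The function $D$ is continuous and piecewise $C^1$. All we need to know about it is its size and its slope.

**Proposition 4.** *Under (E1) and (E2), if $1\le N\ll n^{1/2}$, then*
$$\|D\|_\infty+N^{-1}\|D'\|_\infty=O_p(\delta_n),\qquad \delta_n=N^{-p}+(n^{-1}N\log n)^{1/2}.$$

## Appendix

### A.1. Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $x$ and may change from line to line. Put
$$S(t)=\sum_{1\le i\le t}\varepsilon_i,\qquad M(L)=\sup\{|S(t)-S(s)|:0\le s\le t\le n,\ t-s\le L\}.$$

**Lemma A.1.** *Let $\varphi$ be a Lipschitz function on $[0,1]$, possibly random.*

*(a) $|n^{-1}\sum_i\varphi(i/n)-\int_0^1\varphi|\le n^{-1}\int_0^1|\varphi'|$.*

*(b) If $\varphi(1)=0$, then $\sum_i\varphi(i/n)\varepsilon_i=-\int_0^1\varphi'(t)S(nt)\,dt$.*

*(c) If $\varphi$ vanishes outside an interval of length $\ell$, then*
$$\Big|\sum_i\varphi(i/n)\varepsilon_i\Big|\le(\|\varphi\|_\infty+\ell\|\varphi'\|_\infty)M(n\ell).$$

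**Proof.** On $[(i-1)/n,i/n]$, the difference $|\varphi(i/n)-\varphi(t)|$ is at most the integral of $|\varphi'|$ over that interval. This gives (a).

For $0\le a\le b\le1$, write $\varphi(i/n)=\varphi(b)-\int_{i/n}^b\varphi'$ and sum to get
$$\sum_{a<i/n\le b}\varphi(i/n)\varepsilon_i=\varphi(b)\{S(nb)-S(na)\}-\int_a^b\varphi'(t)\{S(nt)-S(na)\}\,dt .$$
For (b), take $[a,b]=[0,1]$. For (c), take the closure of the given interval, intersected with $[0,1]$. No term is lost at $i/n=a$, since either $a=0$ or $\varphi(a)=0$. ∎

**Lemma A.2.** *If $\mathrm E\varepsilon_1^4<\infty$ and $L=L_n\ge n^{1/2}$, then $M(L)=O_p\{(L\log n)^{1/2}\}$.*

**Proof.** For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $\log(1+y)\ge y-y^2/2$, and for $y\le0$ from $e^y\le1+y+y^2/2$. Hence $\mathrm E\exp\{t\varepsilon_i-t^2(\varepsilon_i^2+1)/2\}\le1$ for real $t$. By independence and Markov's inequality, any set $I$ of indices satisfies
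$$P\Big\{t\sum_{I}\varepsilon_i>\frac{t^2}2\sum_I(\varepsilon_i^2+1)+3\log n\Big\}\le n^{-3}.$$
Take $t=\pm(L^{-1}\log n)^{1/2}$. There are at most $n^2$ blocks $I$ of consecutive indices. So with probability at least $1-2/n$, all of them satisfy
$$\Big|\sum_I\varepsilon_i\Big|\le(L^{-1}\log n)^{1/2}\Big\{\frac12\sum_I(\varepsilon_i^2+1)+3L\Big\}.$$
If $I$ has at most $L+1$ elements, the braces are at most $4L+1+\max_{k\le n}|\sum_{i\le k}(\varepsilon_i^2-1)|$. By Kolmogorov's inequality this is $O_p(L+n^{1/2})=O_p(L)$. ∎

**Lemma A.3.** *Assume (M4), and let $Q_u(L)=P\{\max_{[0,L]}|\zeta|>u\}$. For fixed $L>0$,*
$$Q_u(L)\sim L\lambda\pi^{-1}e^{-u^2/2}\qquad\text{as }u\to\infty.$$

**Proof.** Let $r(s)=\mathrm E\zeta(0)\zeta(s)=\int\kappa(t)\kappa(t-s)\,dt$. Since $\kappa$ is $C^1$ with compact support, $\{\zeta(s)-\zeta(0)\}/s$ converges in mean square as $s\to0$ to a variable $\dot\zeta\sim N(0,\lambda^2)$. Also $|r(s)|<1$ for $s\ne0$, because equality would force $\kappa(\cdot-s)=\pm\kappa$, which compact support forbids. As $r$ is continuous, it follows that
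$$1-r(s)\sim\lambda^2s^2/2\quad(s\to0),\qquad 1-|r(s)|\ge c_Ls^2\quad(|s|\le L)\tag{A.1}$$
for some $c_L>0$. Recall also that $P\{|\zeta(0)|>u\}\sim(2/\pi)^{1/2}u^{-1}e^{-u^2/2}$.

*Upper bound.* For $d>0$, the pair $(\zeta(0),\zeta(d))$ has the law of $(R\cos\Theta,R\cos(\Theta-\omega))$. Here $\omega=\arccos r(d)$, the angle $\Theta$ is uniform and independent of $R$, and $P(R>u)=e^{-u^2/2}$. Given $R>u$, the angles with $R\cos\Theta>u$ form an arc. Rotating an arc by $\omega$ moves a length of at most $\omega$ outside it. Therefore
$$P\{\zeta(0)\le u<\zeta(d)\}\le\omega e^{-u^2/2}/(2\pi).$$
Take $d=2^{-j}L$. If $\zeta$ exceeds $u$ on the grid $\{0,d,\dots,L\}$, then either $\zeta(0)>u$ or it crosses $u$ upward in one of the $L/d$ steps. By (A.1), $\omega/d\to\lambda$ as $j\to\infty$. Continuity of the paths and symmetry now give
$$Q_u(L)\le P\{|\zeta(0)|>u\}+L\lambda\pi^{-1}e^{-u^2/2}.$$

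*Lower bound.* Fix $\gamma>0$ and let $d=\gamma/u$. For integers $0\le j\le L/d$, define
$$F_j=\big\{|\zeta(jd)|>u,\ \text{ and }\ |\zeta(jd+kd)|<|\zeta(jd)|\text{ for all }0<|k|\le L/d\big\}.$$
These events are disjoint and equally likely, and each implies $\max_{[0,L]}|\zeta|>u$. Thus $Q_u(L)\ge(Lu/\gamma)P(F_0)$.

The process $\xi(s)=\zeta(s)-r(s)\zeta(0)$ is independent of $\zeta(0)$ and has variance $1-r^2(s)$. Let
$$G_k=\big\{|\xi(kd)|<u(1-|r(kd)|)\big\}.$$
On $G_k\cap\{|\zeta(0)|>u\}$, the triangle inequality gives $|\zeta(kd)|<|\zeta(0)|$. Hence
$$P(F_0)\ge P\{|\zeta(0)|>u\}\,P\Big(\bigcap_{0<|k|\le L/d}G_k\Big).$$

Fix $k\neq0$ and let $u\to\infty$. By (A.1), $\xi(kd)/(kd)\to\dot\zeta$ in mean square, and $u(1-|r(kd)|)/|kd|\to\gamma\lambda^2|k|/2$. So for each fixed $J\ge1$,
$$P\Big(\bigcap_{0<|k|\le J}G_k\Big)\to P(|\dot\zeta|<\gamma\lambda^2/2).$$
For the remaining $k$, Chebyshev's inequality and (A.1) give
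$$P(G_k^c)\le\frac{2}{u^2(1-|r(kd)|)}\le\frac2{c_L\gamma^2k^2}.$$
This is summable, so its sum over $|k|>J$ vanishes as $J\to\infty$. Combining the estimates,
$$\liminf_{u\to\infty}e^{u^2/2}Q_u(L)\ge L(2/\pi)^{1/2}\gamma^{-1}P(|\dot\zeta|<\gamma\lambda^2/2).$$
The right side tends to $L\lambda/\pi$ as $\gamma\to0$. ∎

### A.2. Proofs of the Propositions and Theorems

**Proof of Proposition 1.** Apply Lemma A.1(a) to $K_h(\cdot-x)$ and to $K_h(\cdot-x)\{m(\cdot)-m(x)\}$. The values of $\int|\varphi'|$ are $O(h^{-1})$ and $O(1)$, respectively. For $x\in\mathcal I_n$, the second function has integral $\int K(w)\{m(x+hw)-m(x)\}\,dw$. This is $O(h^{\theta+p-1})$ by Taylor's formula and (M4). ∎

**Proof of Proposition 2.** Interpolate the partial sums of the $Z_{in}$ by independent Brownian bridges, and extend the result to a two-sided Brownian motion $W$. The reflection principle and a union bound give $\sup_{0\le t\le n}|W(t)-W(\lfloor t\rfloor)|=O_p(\log^{1/2}n)$. By (M3) and Kolmogorov's inequality, respectively,
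$$\sup_{[0,n]}|S-W|=O_p(n^\beta),\qquad\sup_{[0,n]}|S|=O_p(n^{1/2}).$$

For $x\in\mathcal I_n$, let $\varphi(t)=\kappa\{(t-x)/h\}\sigma(t)/\sigma(x)$. It vanishes outside $(x-h,x+h)$, and on that interval $\varphi'(t)=h^{-1}\kappa'\{(t-x)/h\}+O(1)$. By Lemma A.1(b), uniformly in $x\in\mathcal I_n$,
$$(nh)^{1/2}\frac{U_n(x)}{v(x)}=-\int_0^1\varphi'(t)S(nt)\,dt=-\int_{-1}^1\kappa'(w)W(nx+nhw)\,dw+O_p(hn^{1/2}+n^\beta).$$
Divide by $(nh)^{1/2}$. The leading term becomes $\zeta_n(x/h)$, where $\zeta_n$ is the process (3.1) built from the Brownian motion $t\mapsto(nh)^{-1/2}W(nht)$. ∎

**Proof of Proposition 3.** Fix $L>0$ and let $k=\lfloor T/(L+2)\rfloor$. Cut $[0,T]$ into $k$ blocks of length $L$, each followed by a gap of length 2, and a remainder shorter than $L+2$. The maxima over the blocks are i.i.d., so
$$0\le\{1-Q_u(L)\}^k-P\Big\{\max_{[0,T]}|\zeta|\le u\Big\}\le kQ_u(2)+Q_u(L+2).$$
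By Lemma A.3, $\{1-Q_u(L)\}^k\to e^{-\tau L/(L+2)}$, and the right side tends to $2\tau/(L+2)$. Let $L\to\infty$. ∎

**Proof of Theorem 1.** Take $T=h^{-1}-2$ and $u=b_h+z/a_h$. Then
$$u^2/2=\log h^{-1}+\log\{\lambda/(2\pi)\}+z+o(1),$$
so Proposition 3 applies with $\tau=2e^{-z}$. By stationarity, $a_h\{\sup_{\mathcal I_n}|\zeta_n(x/h)|-b_h\}$ has the limit law in (2.1). In particular, this supremum is $O_p(a_h)$.

By Propositions 1 and 2, $\sup_{\mathcal I_n}|\{\hat m(x)-m(x)\}/v(x)-\zeta_n(x/h)|$ is
$$O_p\big\{(nh)^{1/2}h^{\theta+p-1}+h^{1/2}+n^\beta(nh)^{-1/2}+a_h(nh)^{-1}\big\}.$$
Under (M5), $a_h=O(\log^{1/2}n)$ and each of the four terms is $o(\log^{-1/2}n)$. Slutsky's theorem gives (2.1), and $z=q_\alpha$ gives the band. ∎

**Proof of Proposition 4.** Let $\nu=N+1$ and $L=n/\nu$, so that $L\ge n^{1/2}$ for large $n$. Let $B$ be the $p$-fold convolution of the indicator of $[0,1]$. We use these standard facts (de Boor, 2001, Chapter IX):

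- $B$ is Lipschitz and is supported on $[0,p]$.
- The functions $B_j(x)=B(\nu x-j)$, $1-p\le j\le N$, form a basis of $\mathcal H_N$.
- On $[0,1]$, the functions $B(\cdot+k)$, $0\le k<p$, are linearly independent polynomials.

Consider the matrix $\mathbf G$ with entries $L^{-1}\sum_iB_j(i/n)B_l(i/n)$. The design points in each cell $(k/\nu,(k+1)/\nu]$ contribute a $p\times p$ block. That block is a Riemann sum of mesh $1/L$ for the positive definite Gram matrix of the $p$ polynomials above. Every index $j$ occurs in at least one and at most $p$ blocks. Hence, for large $n$, the eigenvalues of $\mathbf G$ lie in a fixed interval $[c_1,C_1]$ with $0<c_1<C_1$.

The matrix $\mathbf H=\mathbf I-\mathbf G/C_1$ has operator norm at most $\rho=1-c_1/C_1<1$. It is banded, so $(\mathbf H^k)_{jl}=0$ when $|j-l|>kp$. From $\mathbf G^{-1}=C_1^{-1}\sum_{k\ge0}\mathbf H^k$ we obtain
$$|(\mathbf G^{-1})_{jl}|\le C\rho^{|j-l|/p}.\tag{A.2}$$

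Fix $x\in[0,1]$, and let $g$ be the Taylor polynomial of $m$ at $x$ of degree $p-1$. Since $g\in\mathcal H_N$, the normal equations give $\hat m_p-g=\sum_ja_jB_j$ with $\mathbf a=\mathbf G^{-1}\mathbf y$, where
$$y_l=L^{-1}\sum_iB_l(i/n)\{m(i/n)-g(i/n)+\sigma(i/n)\varepsilon_i\}.$$
Let $j$ be one of the at most $p+1$ indices for which the support of $B_j$ contains $x$. The support of $B_l$ holds at most $pL+1$ design points, and on it $|m-g|\le C(1+|l-j|)^pN^{-p}$. Applying Lemma A.1(c) to $B_l\sigma$ for the noise term, we get
$$|y_l|\le C(1+|l-j|)^p\delta^*,\qquad\delta^*=N^{-p}+L^{-1}M(pL).$$
Together with (A.2), this gives $|a_j|\le C\delta^*$.

Because $p\ge2$, the functions $g$ and $m$ have the same value and the same derivative at $x$. Therefore
$$|D(x)|=\Big|\sum_ja_jB_j(x)\Big|\le C\delta^*,\qquad|D'(x)|=\Big|\sum_ja_jB_j'(x)\Big|\le CN\delta^*,$$
the latter when $x$ is not a knot. Finally, $\delta^*$ does not depend on $x$, and $\delta^*=O_p(\delta_n)$ by Lemma A.2. ∎

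**Proof of Theorem 2.** The first term of (3.2) is at most $C\|D\|_\infty^2$ in absolute value. To the second, apply Lemma A.1(c) with $\varphi=\tilde K_{\tilde h}(\cdot-x)\sigma D$ and $\ell=2\tilde h$. This yields the pathwise bound
$$\sup_{[0,1]}|\Delta_n|\le C\|D\|_\infty^2+C\big(\|D\|_\infty+\tilde h\|D'\|_\infty\big)\frac{M(2n\tilde h)}{n\tilde h}.$$
By (E5) and (E6), $n\tilde h\gg n^{1/2}$ and $N\ll n^{1/3}$. So Lemma A.2 and Proposition 4 apply, and
$$n^{1/2}\sup_{[0,1]}|\Delta_n|=O_p\big\{n^{1/2}\delta_n^2+\delta_n(1+N\tilde h)(\tilde h^{-1}\log n)^{1/2}\big\}.$$
The first term tends to zero because $n^{1/(4p)}\ll N\ll n^{1/3}$. The second equals
$$(N^{-1}+\tilde h)\Big\{\Big(\frac{\log n}{\tilde hN^{2p-2}}\Big)^{1/2}+\Big(\frac{N^3\log n}{n\tilde h}\Big)^{1/2}\log^{1/2}n\Big\}.$$
Both fractions tend to zero by (E6), and $(N^{-1}+\tilde h)\log^{1/2}n\to0$. This proves the claim about $\Delta_n$.

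Now $\hat\sigma^2_{\rm SK}-\tilde\sigma^2_{\rm K}=\Delta_n/\tilde f$. Proposition 1, applied to $\tilde K$ and $\tilde h$, shows that $\tilde f\to1$ uniformly on $\tilde{\mathcal I}_n$. Under (2.3), it also shows that $\tilde f\ge c$ on $[0,1]$ for large $n$. ∎

**Proof of Theorem 3.** The squared errors satisfy $e_i^2=\sigma^2(i/n)+\sigma_0(i/n)\eta_i$. This is an instance of (1.1), for which (E2)–(E5) supply (M1)–(M5). Hence (2.1) holds for $\tilde\sigma^2_{\rm K}-\sigma^2$, with $v_0$, $a_{\tilde h}$, $b_{\tilde h}$ and $\tilde{\mathcal I}_n$ in place of their counterparts. By (2.2),
$$a_{\tilde h}\sup_{\tilde{\mathcal I}_n}|\hat\sigma^2_{\rm SK}-\tilde\sigma^2_{\rm K}|/v_0=o_p\{(\tilde h\log n)^{1/2}\}=o_p(1).$$
The same limit therefore holds for $\hat\sigma^2_{\rm SK}-\sigma^2$. Take $z=q_\alpha$. ∎

**Proof of the claim in Remark 1.** This argument is not used in Theorems 1–3. Suppose that (2.3) fails. Both integrals are continuous in $s$ and equal 1 at $s=1$, so one of them vanishes at some $s\in[0,1)$. Say it is the first, and put $x_n=s\tilde h$; for the second, use $x_n=1-s\tilde h$. Proposition 1 gives $\tilde f(x_n)=O\{(n\tilde h)^{-1}\}$.

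Take $m=0$, $\sigma=1$, normal errors, $p=4$, $\theta_0=1$, $\tilde h=n^{-1/5}/\log n$ and $N=\lfloor n^{1/4}\rfloor$. These choices meet the assumptions of CLWY with small coupling exponents, by Komlós, Major and Tusnády (1976).

If $\tilde f(x_n)=0$, the estimators are undefined at $x_n$. Otherwise $\tilde K$ has constant sign and is bounded away from zero on some fixed subinterval $J$ of $(-s,1)$. Let $\boldsymbol\Pi$ be the least squares projection matrix of the spline fit, and let $\boldsymbol\Omega=\mathrm{diag}\{n^{-1}\tilde K_{\tilde h}(i/n-x_n)\}$. Then
$$\Delta_n(x_n)=\boldsymbol\varepsilon^T\mathbf A\boldsymbol\varepsilon,\qquad\mathbf A=(\mathbf I-\boldsymbol\Pi)\boldsymbol\Omega(\mathbf I-\boldsymbol\Pi)-\boldsymbol\Omega.$$
Since $N\tilde h\to\infty$, some $B_j$ is supported in $x_n+\tilde hJ$ for large $n$. Its vector $\mathbf b$ of values at the design points satisfies $|\mathbf b^T\mathbf A\mathbf b|=|\mathbf b^T\boldsymbol\Omega\mathbf b|\ge c(n\tilde h)^{-1}\mathbf b^T\mathbf b$. So $\mathbf A$ has an eigenvalue of modulus at least $c(n\tilde h)^{-1}$.

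Diagonalize $\mathbf A$ and condition on the normal coordinates belonging to the other eigenvectors. Since $\sup_yP(|\chi_1^2-y|\le t)\to0$ as $t\to0$, there is $c'>0$ such that $|\Delta_n(x_n)/\tilde f(x_n)|\ge c'$ with probability at least $1/2$. Thus (2.2) cannot hold over $[0,1]$. ∎
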